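# Verifying Exponentially Incrementally Stable Systems under an Unknown Positive, Slowly Varying Delay: A Quasi-Polynomial Algorithm That Is Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing symbolic models for systems with an unknown time-varying delay enumerate quantized delay signals, at a cost exponential in a power of the inverse precision $1/\varepsilon$. We determine how much of this cost safety verification requires. We consider a fixed, computable Lipschitz system with one state delay. The delay is bounded, bounded away from zero, has rate at most one and, optionally, has bounded second derivative. Inputs are generated by a finite graph of size at most $1/\varepsilon$.

Under exponential incremental stability, we construct in time $\exp(O(\log^2(1/\varepsilon)))$ a symbolic model that reproduces the reachable sets within $\varepsilon$ for all time. It solves unbounded-time safety verification and open-loop design up to $\varepsilon$. Without stability, we compute minimax sampled output-feedback controllers over a fixed number $N$ of periods in time $(1/\varepsilon)^{O(N)}$, up to $\varepsilon$ in the cost and in the measurement noise. Under the exponential time hypothesis (ETH), both exponents are optimal up to constant factors, already for one stable linear system of dimension twelve.

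**Keywords:** time-delay systems, time-varying delays, symbolic models, incremental stability, computational complexity.

## 1. Introduction

In many applications a delay varies in time, and only bounds on its size and speed are known. A safety requirement must then be checked against an infinite-dimensional family of delay signals. Symbolic models replace this family, and the system, by a finite object with a guaranteed error.

Pola, Pepe and Di Benedetto [PPD10], extending the constant-delay theory of [PPDT10], showed that incrementally input-delay-to-state stable ($\delta$-IDSS) systems admit such models at every precision. Their computable model lists all quantized splines approximating the delay. With linear gains it needs at least of order $\varepsilon^{-1/2}$ nodes, so the number of labels is at least exponential in $\varepsilon^{-1/2}$. They point out that building the model is inefficient, and suggest designing controllers without building all of it.

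Other methods either give up guaranteed precision or keep the delay constant. Lyapunov and small-gain techniques give outer bounds and sufficient conditions under time-varying delays [FS03, TTSP26]. Constant delays are covered by reachability algorithms [XWFZ19], unbounded-time verification [FCZFX19] and occupation measures [MKMS23]. The last work lists time-varying delays as an open problem for its approach. Stability under switching delays is NP-hard in discrete time when the system is part of the input [JDD14], but this does not determine the cost of precision for a fixed plant.

In this paper we determine that cost. We fix a computable Lipschitz plant with one bounded delay of rate at most one. Inputs come from a finite graph, whose size in this summary is at most $1/\varepsilon$.

1. If the delay is bounded away from zero and the plant is exponentially incrementally stable, unbounded-time safety verification and open-loop design take time $\exp(O(\log^2(1/\varepsilon)))$ (Theorem 4.1).
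2. If the delay is bounded away from zero, minimax output-feedback design over a fixed number $N$ of periods takes time $(1/\varepsilon)^{O(N)}$, with tolerance $\varepsilon$ in cost and noise. No stability is needed (Theorem 4.2).
3. Under ETH, neither exponent can be improved by more than a constant factor. This holds for one explicit linear $\delta$-IDSS system, however small the positive bounds on the variation, rate and second derivative of the delay. If the delay may vanish, both problems are NP-hard (Theorem 5.5).

Under ETH, then, the verification problem in item 1 is in general neither solvable in polynomial time nor NP-hard, with $1/\varepsilon$ written in unary.

The upper bounds use a symbolic model that stores no history segment. It cuts a trajectory into pieces one delay long and traverses them together, keeping one point of each. Stacking the pieces is Guinn's device for known constant delays [Gui76], and dynamic programming over monotone alignments comes from dynamic time warping [SC78]. Here the cuts and the alignment are unknown and are found by the same search as the trajectory. To pass to unbounded time we use input words as states, following [LGG13, Gir14].

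The lower bound shows that a fixed linear system can force the delay to encode a string of bits. The system then tests one high-precision linear equation in these bits every two delay intervals.

Our models describe points $x(t)$ rather than histories. They are not alternating bisimulations, and we do not solve infinite-horizon feedback design, which the larger models of [PPD10] support.

Section 2 presents the systems and problems. Section 3 introduces the folded model, and Section 4 applies it. Section 5 proves the lower bounds. An example and concluding remarks follow, and notation is collected in the Appendix.

## 2. Time-Delay Systems and Problem Statement

We study the system
$$
\Sigma:\quad \dot x(t)=f\big(x(t),x(t-\Delta(t)),u(t)\big)\ \ (t\ge0),\qquad x(t)=\xi(t)\ \ (-b\le t\le 0). \tag{2.1}
$$
Here $x(t)\in\mathbb R^n$, and $u(t)$ belongs to a bounded box $U$. The solution is denoted by $x(t,u,\Delta)$.

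The delay belongs to the set $\mathcal D$ of $d$-Lipschitz functions $\Delta:\mathbb R\to[a,b]$ whose derivative is $M$-Lipschitz. The parameters are rational, with
$$0\le a<b,\qquad 0<d\le1,\qquad M>0.$$
We also allow $M=\infty$, which removes the condition on the derivative. These parameters correspond to $\Delta_{\min},\Delta_{\max},d_{\min},M_D$ in [PPD10]. Delays are defined on all of $\mathbb R$, so that time shifts map $\mathcal D$ onto itself.

A function is called *computable* if it can be evaluated within $\eta$ at rational points, in time polynomial in $1/\eta$ and the length of the argument. We use the following assumptions.

**(A.0)** The functions $f$ and $\xi$ are globally Lipschitz and computable.

**(A.1)** $a>0$.

**(A.2)** There are $c,\alpha>0$ such that, for all inputs $u$, all $\Delta\in\mathcal D$ and all $s,t\ge0$,
$$\big\|x(s+t,u,\Delta)-x\big(t,u(s+\cdot),\Delta(s+\cdot)\big)\big\|\le ce^{-\alpha t}.$$

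If solutions stay in a known cube, local Lipschitz continuity suffices in (A.0), since the state arguments can be projected onto that cube. Assumption (A.2) is what we mean by exponential incremental stability. It holds for input-to-state stable systems that are $\delta$-IDSS with $\beta(r,t)=c_0e^{-\alpha t}r$: apply the $\delta$-IDSS inequality to the initial conditions $x_s$ and $\xi$, with equal inputs and equal delays.

Fix a rational period $\tau>0$. A *segment* is a piecewise constant function $[0,\tau)\to U$ given by a rational table. A word of segments defines an input by concatenation.

**Definition 2.1.** An *input graph* $G$ is a finite directed graph with an initial vertex, in which every edge carries a segment and every vertex has an outgoing edge. Its bit size is $|G|$. The inputs defined by infinite paths from the initial vertex form the set $\mathcal U(G)$.

One vertex with constant segments on its loops generates the usual quantized digital inputs. A path followed by a cycle generates one ultimately periodic input.

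Fix a computable $1$-Lipschitz function $g:\mathbb R^n\to\mathbb R$, such as the signed distance to a safe set, and put
$$
P(u)=\sup_{\Delta\in\mathcal D}\ \sup_{t\ge0}\,g(x(t,u,\Delta)),\qquad
P^+(G)=\sup_{u\in\mathcal U(G)}P(u),\qquad P^-(G)=\inf_{u\in\mathcal U(G)}P(u).
$$
*Verification* asks for $P^+(G)$ within $\varepsilon$. *Open-loop design* asks for $P^-(G)$ within $\varepsilon$, and for $u\in\mathcal U(G)$ with $P(u)\le P^-(G)+\varepsilon$.

The data $\Sigma,\mathcal D,\tau,g$ are fixed. The letter $C$ denotes constants that depend only on the fixed data and may change from line to line.

## 3. Folded Symbolic Models

Assume (A.0) and (A.1). Fix a word $w$ of $N\ge1$ segments and let $T=N\tau$. Our aim is to approximate the sets
$$
Z(w)=\big\{(x(i\tau,w,\Delta))_{i=1}^N:\Delta\in\mathcal D\big\},\qquad
R(w)=\big\{x(t,w,\Delta):T-\tau\le t\le T,\ \Delta\in\mathcal D\big\}.
$$
Both are compact, by the Arzelà–Ascoli theorem and continuous dependence on $\Delta$. Choose a small $h>0$ with $\tau/h$ an integer, and put $S=T/h$.

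### 3.1. Spline-based approximation by local rules

Let $\Gamma=[a,b]\cap h^3\mathbb Z$. Call a pair $(r^-,r)\in\Gamma^2$ *viable* if $v=(r-r^-)/h$ satisfies
$$
|v|\le d,\qquad a+\frac{v^2}{2M}\le\frac{r^-+r}{2}\le b-\frac{v^2}{2M}.
$$
A sequence $r_{-1},\dots,r_S$ is *admissible* if all consecutive pairs are viable and
$$|r_{k+1}-2r_k+r_{k-1}|\le Mh^2\qquad(0\le k<S).\tag{3.1}$$

**Lemma 3.1.** For small $h$, every admissible sequence has a signal $\Delta\in\mathcal D$ such that
$$|\Delta(t)-r_k|\le Ch\qquad(kh\le t\le(k+1)h,\ \ 0\le k<S).\tag{3.2}$$
Conversely, every $\Delta\in\mathcal D$ satisfies (3.2) for some admissible sequence.

*Proof.* Let $\bar r$ be the piecewise linear function with $\bar r(kh)=r_k$. On $[0,T]$ set
$$\Delta(t)=\frac1h\int_{t-h}^t\bar r(s)\,ds.$$
This function takes values in $[a,b]$, has $|\dot\Delta|\le d$ and satisfies (3.2). By (3.1), $|\ddot\Delta|\le M$. Its value at $kh$ is $(r_{k-1}+r_k)/2$ and its slope there is $(r_k-r_{k-1})/h$.

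Extend it beyond each endpoint by bringing the slope to zero at rate $M$ and then keeping it constant. When $M=\infty$, extend it by constants. Viability keeps the extension in $[a,b]$.

Conversely, let $\Delta\in\mathcal D$. If $M<\infty$, Taylor's inequality at the times $t\pm\dot\Delta(t)/M$ gives
$$a+\dot\Delta(t)^2/(2M)\le\Delta(t)\le b-\dot\Delta(t)^2/(2M).$$
The function $\Delta^\circ=(1-\theta)\Delta+\theta(a+b)/2$ satisfies these inequalities with slack $\theta(b-a)/2$. Its derivative bounds are $(1-\theta)d$ and $(1-\theta)M$.

Let $r_k$ be a nearest point of $h^3\mathbb Z$ to $\Delta^\circ(kh)$. First differences are at most $(1-\theta)dh+h^3$, and second differences are at most $(1-\theta)Mh^2+2h^3$. The midpoint and slope of $(r_{k-1},r_k)$ differ from $\Delta^\circ(kh)$ and $\dot\Delta^\circ(kh)$ by $O(h)$. Taking $\theta=C_0h$ with $C_0$ large gives admissibility and (3.2). If $M=\infty$, only the range and the first differences need checking, and the same choice works. ∎

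For an admissible sequence define
$$\pi(k)=\lfloor k-r_k/h\rfloor .$$
Since $d\le1$ and $r_k\ge a$,
$$\pi\text{ is nondecreasing},\qquad \pi(k)\le k-a/h.\tag{3.3}$$
Extend $\xi$ by a constant to the left, and consider the recursion
$$
\hat x_k=[\xi(kh)]\ \ (k\le0),\qquad
\hat x_{k+1}=\Big[\hat x_k+\int_{kh}^{(k+1)h}f(\hat x_k,\hat x_{\pi(k)},w(t))\,dt\Big]\ \ (k\ge0).\tag{3.4}
$$
The brackets denote a fixed deterministic evaluation, with values in $h^2\mathbb Z^n$ and error at most $h^2$. The integral is a finite sum.

**Lemma 3.2.** If (3.2) holds, then $\|x(t,w,\Delta)-\hat x_k\|\le e^{CN}h$ for $0\le k\le S$ and $t\in[0,T]$ with $|t-kh|\le h$. Moreover, $\|\hat x_k\|\le e^{CN}$ for every admissible sequence.

*Proof.* By Gronwall's inequality, the solution and its Lipschitz constant are bounded by $e^{CN}$ up to time $T$. On the $k$-th step, $|t-\Delta(t)-\pi(k)h|\le Ch$. Thus $E_k=\max_{j\le k}\|\hat x_j-x(jh)\|$ satisfies
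$$E_0\le h^2,\qquad E_{k+1}\le(1+Ch)E_k+e^{CN}h^2.$$
Iteration proves the first claim. The second follows from the first and Lemma 3.1. ∎

### 3.2. Folding

A *cell* is a tuple $(k,r^-,r,\hat x)$ in which $0\le k\le S$, the pair $(r^-,r)$ is viable, and $\hat x\in h^2\mathbb Z^n$ obeys the bound of Lemma 3.2. We call $k$ its *index*. A cell determines the number $\pi(k)$. It is *initial* if $k=0$ and $\hat x=[\xi(0)]$. There are at most $(e^N/h)^C$ cells.

A *discrete trajectory* is the sequence of cells $(k,r_{k-1},r_k,\hat x_k)$, $0\le k\le S$, obtained from an admissible sequence and (3.4).

**Definition 3.3.** Let $K=\lceil T/a\rceil$. The *folded model* has the $K$-tuples of cells as states. A transition replaces one entry $(k,r^-,r,\hat x)$ by a cell $(k+1,r,r^+,\hat x^+)$, subject to two rules.

- The triple $(r^-,r,r^+)$ satisfies (3.1).
- The value $\hat x^+$ is given by (3.4). If $\pi(k)\le0$, the delayed value is taken from the initial data. Otherwise it must be read from an entry of the current tuple with index $\pi(k)$.

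A *shift path* is a path from $(e_0,\dots,e_{K-1})$ to $(e_1,\dots,e_K)$, where $e_0$ is initial and $e_K$ has index $S$.

**Theorem 3.4.** The cells visited by a shift path form a discrete trajectory. Every discrete trajectory arises in this way.

*Proof.* Along a shift path, entry $j$ runs through consecutive indices from $e_{j-1}$ to $e_j$. Joining these runs gives exactly one cell of each index $0,\dots,S$. Every cell consulted by a transition belongs to this sequence. Hence the sequence satisfies (3.1) and (3.4).

Conversely, fix a discrete trajectory and identify its cells with their indices. Put $\pi_+=\max(\pi,0)$ and define
$$n_K=S,\qquad n_{j-1}=\pi_+(n_j).$$
By (3.3), $n_0=0$. Also $\pi_+$ vanishes on $[n_0,n_1]$, and for $j\ge2$ it maps $[n_{j-1},n_j]$ monotonically into $[n_{j-2},n_{j-1}]$. For $k\in[n_{j-1},n_j]$ let
$$\mathbf a_j(k)=\big(\pi_+^{\,j-1}(k),\dots,\pi_+(k),k\big).$$

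We claim that, for $n_{j-1}\le k\le k'\le n_j$, the first $j$ entries can move from $\mathbf a_j(k)$ to $\mathbf a_j(k')$ without using the others.

For $j=1$, only initial data are consulted. For $j\ge2$, it suffices to treat $k'=k+1$. Entry $j-1$ is at $\pi_+(k)$, so entry $j$ can advance. Since $\pi_+(k)\le\pi_+(k+1)$, the induction hypothesis then moves the first $j-1$ entries from $\mathbf a_{j-1}(\pi_+(k))$ to $\mathbf a_{j-1}(\pi_+(k+1))$. This proves the claim.

For $j=K$ we obtain a path from $(n_0,\dots,n_{K-1})$ to $(n_1,\dots,n_K)$. ∎

### 3.3. Computation of reachable sets

**Proposition 3.5.** Under (A.0) and (A.1), finite sets within Hausdorff distance $\eta$ of $Z(w)$ and $R(w)$ can be computed in time
$$|w|^C\exp\big(CN(N+\log(1/\eta))\big),$$
where $|w|$ is the bit size of $w$.

*Proof.* Take $h$ of order $\eta e^{-CN}$. By Lemmas 3.1 and 3.2, it suffices to compute the corresponding sets for discrete trajectories.

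Let $Q$ be the number of cells, so that $\log Q\le C(N+\log(1/\eta))$. To decide whether some discrete trajectory has prescribed values $\hat x_k$ at prescribed indices, delete the cells that violate the prescription. Then search for a shift path, for each of the at most $Q^{K+1}$ choices of $(e_0,\dots,e_K)$. The test is correct by Theorem 3.4, and it costs $|w|^CQ^{CK}$.

At most $Q^N$ tests are needed for $Z(w)$, and at most $Q$ for $R(w)$. Finally, $K\le CN$. ∎

## 4. Verification and Control Design

### 4.1. Unbounded time

Consider two labelled transition systems with outputs in the same metric space. Following [GP07], they are *$\varepsilon$-bisimilar* if there is a relation between their states with three properties:

- the initial states are related;
- related states have outputs at distance at most $\varepsilon$;
- each transition from one of two related states is matched by an equally labelled transition from the other, and the successors are related.

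Let $\mathcal T(\Sigma,G)$ have as states the finite paths $w$ from the initial vertex of $G$. A transition appends an edge and is labelled by it. The output of $w$ is $R(w)$, with the Hausdorff metric. The initial state is the empty path, with output $\{\xi(0)\}$.

**Theorem 4.1.** Assume (A.0)–(A.2). In time
$$\exp\big(C\log(1/\varepsilon)\log(|G|/\varepsilon)\big)$$
one can construct a finite deterministic transition system that is $\varepsilon$-bisimilar to $\mathcal T(\Sigma,G)$. Verification and open-loop design can be solved within the same bound, and the designed input is ultimately periodic.

*Proof.* Choose an integer $H=O(\log(1/\varepsilon))$, $H\ge1$, with $ce^{-\alpha(H-1)\tau}\le\varepsilon/2$. For a path $w$, let $\bar w$ consist of its last $H$ edges, or of all its edges if it is shorter.

The states of the finite system are the words $\bar w$. There are at most $(|G|+1)^H$ of them, and they are found by forward search. A transition appends an edge and truncates. The output of $\bar w$ is a finite set within $\varepsilon/2$ of $R(\bar w)$, where $\bar w$ is applied from time zero. Proposition 3.5 gives the time bound.

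Suppose $w$ has length $N\ge H$. Apply (A.2) with $s=(N-H)\tau$ and $t\in[(H-1)\tau,H\tau]$. Since the shift by $s$ is a bijection of $\mathcal D$, the sets $R(w)$ and $R(\bar w)$ are within Hausdorff distance $\varepsilon/2$. For shorter paths they coincide. Relating $w$ to $\bar w$ therefore proves bisimilarity.

For the last statement, build the model at precision $\varepsilon/4$. Give each state a weight equal, within $\varepsilon/4$, to the maximum of $g$ on its output. The largest weight along an infinite path is within $\varepsilon/2$ of $P(u)$ for the corresponding input.

The largest weight of a state thus approximates $P^+(G)$. For $P^-(G)$, find the least threshold at which a cycle can be reached and traversed through states of weight at most that threshold. The resulting path and cycle define an input with $P(u)\le P^-(G)+\varepsilon$. ∎

### 4.2. Output feedback without stability

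Add to the fixed data a coordinate projection $\Pi$ and a rational noise level $\nu\ge0$. At time $i\tau$ the controller receives a measurement $o_i$ with $\|o_i-\Pi x(i\tau)\|\le\nu$. It chooses the next edge of $G$ as an arbitrary function of $o_1,\dots,o_i$.

The cost is a $1$-Lipschitz function $J$ of $(x(\tau),\dots,x(N\tau))$. An evaluation of $J$ within $\varepsilon/4$ is counted as one step. Let $V(\nu)$ be the least worst-case cost of any controller, over all delays in $\mathcal D$ and all measurement errors of size at most $\nu$.

**Theorem 4.2.** Assume (A.0) and (A.1). In time
$$\exp\big(CN(N+\log(|G|/\varepsilon))\big)$$
one can compute a controller, given by a finite table, and a number $\hat V$ such that
$$\text{its worst-case cost at noise level }\nu\ \le\ \hat V\ \le\ V(\nu+\varepsilon)+\varepsilon.$$
Moreover, $V(\nu+\varepsilon)\to V(\nu)$ as $\varepsilon\downarrow0$.

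*Proof.* We use minimax dynamic programming on measurement histories, as in [BR73]. Let $\eta=\varepsilon/4$, and let $\hat J$ be the evaluation of $J$. For each path $w$ of length $N$, compute $\hat Z(w)$ within $\eta$ of $Z(w)$. Take an $\eta$-grid covering all possible measurements. For a grid word $\hat o=(\hat o_1,\dots,\hat o_{N-1})$ put
$$
\hat F(w,\hat o)=\max\big\{\hat J(\hat z):\hat z\in\hat Z(w),\ \|\Pi\hat z_i-\hat o_i\|\le\nu+2\eta\ \text{ for } i<N\big\},
$$
with $\max\emptyset=-\infty$. Writing $w=w_1\cdots w_N$, compute by backward induction
$$V_0=\min_{w_1}\max_{\hat o_1}\min_{w_2}\cdots\max_{\hat o_{N-1}}\min_{w_N}\hat F(w,\hat o)\tag{4.1}$$
and a minimizing strategy. The tree has at most $(e^N|G|/\varepsilon)^{CN}$ nodes, so Proposition 3.5 gives the stated time.

The controller rounds its measurements to the grid and follows this strategy. The samples $z$ of any closed-loop trajectory lie within $\eta$ of some $\hat z$ that is eligible in $\hat F$. Hence $J(z)\le\hat V:=V_0+2\eta$. In particular, $V_0$ is finite.

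Now restrict an arbitrary controller to grid words. By (4.1), some $\hat o$ makes it produce a path $w$ with $\hat F(w,\hat o)\ge V_0$. There is then $z\in Z(w)$ with
$$J(z)\ge V_0-2\eta,\qquad \|\Pi z_i-\hat o_i\|\le\nu+3\eta\quad(i<N).$$
The delay that produces $z$, with the measurements $\hat o$, gives a closed-loop execution at noise level $\nu+\varepsilon$. Thus $\hat V\le V(\nu+\varepsilon)+4\eta$.

Finally, for $\nu'\in[\nu,\nu+1]$, the value $V(\nu')$ is given by (4.1) with measurements ranging over a fixed large cube and with payoff
$$\max\{J(z):z\in Z(w),\ \|\Pi z_i-o_i\|\le\nu'\text{ for }i<N\}.$$
Since $Z(w)$ is compact, this payoff is upper semicontinuous in $(o,\nu')$. Finite minima and maxima over compact sets preserve upper semicontinuity. So $V$ is upper semicontinuous and nondecreasing, hence right-continuous. ∎

## 5. Optimality of the Bounds

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [IPZ01].

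**(ETH)** There is $\delta>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\delta m})$.

### 5.1. A stable linear system

Write $\varphi(t)=t-\Delta(t)$. Let $\Sigma_0$ be the system
$$
\begin{aligned}
\dot p_j&=-p_j+u_j\quad(0\le j\le4), \qquad \dot q=-q+u_5, \qquad \dot z=-z+q(\varphi(t)),\\
\dot y_4&=-y_4+p_4(\varphi(t)), \qquad \dot y_j=-y_j+y_{j+1}+p_j(\varphi(t))\quad(1\le j\le3),\\
\dot y_0&=-y_0+y_1+p_0(\varphi(t))+z(\varphi(t))+u_6,
\end{aligned}
$$
with $\xi=0$, $U=[-1,1]^7$ and $g(x)=y_0$.

This is a cascade of stable first-order filters. For every delay signal,
$$\|x\|_\infty\le7\|u\|_\infty,\qquad\|\dot x\|_\infty\le14\|u\|_\infty,\tag{5.1}$$
and unforced solutions decay as $Ce^{-t/2}$. A change of delay acts as an additive disturbance bounded by a constant times that change. Hence $\Sigma_0$ is $\delta$-IDSS with exponential decay and linear gains, and it satisfies (A.0) and (A.2).

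When $u_6=0$,
$$
y_0(T)=\int_0^Te^{t-T}\Big[z(\varphi(t))+\sum_{j=0}^4\frac{(T-t)^j}{j!}\,p_j(\varphi(t))\Big]dt.\tag{5.2}
$$
We prescribe the signals $p_j$ and $q$, and recover the inputs from $u_j=\dot p_j+p_j$ and $u_5=\dot q+q$.

For the reduction, fix a 3-CNF formula with $m$ clauses, an integer $K\ge1$, a rational $D\in(a,b)$, and a multiple $T$ of $\tau$ such that
$$T\ge b+2+(2K+2)D.\tag{5.3}$$
Put
$$W=2+m+K+2^{m/K}+e^T+\frac1{D-a}+\frac1{b-D}+(\text{bit size of }D).$$
A number is *moderate* if its absolute value is at most $W^C$. A signal is *moderate* if it meets three conditions:

- it vanishes for $s\le0$;
- on $[0,T]$, the signal, its derivative and the Lipschitz constant of its derivative have moderate bounds;
- the signal and its derivative can be evaluated within $\eta$ in time polynomial in $W$ and $1/\eta$.

### 5.2. Packing a formula into few equations

The next lemma uses the classical digit encoding for subset sum. See [FPRS18] for ETH bounds on integer programs with few constraints.

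**Lemma 5.1.** In moderate time one can compute $L\le10m$, vectors $\omega_1,\dots,\omega_K\in[\frac12,1]^L$, moderate rationals $c_k$, and $\rho\in(0,1]$ with moderate inverse, such that
$$E(\sigma)=\sum_{k=1}^K\big(\langle\omega_k,\sigma\rangle-c_k\big)^2,\qquad\sigma\in\{\pm1\}^L,$$
has minimum $0$ if the formula is satisfiable, and minimum at least $\rho^2$ otherwise.

*Proof.* Give each clause two slack variables, and require its three literals and its slacks to sum to $3$. Give every variable $X$, including the slacks, a complement $\bar X$ with $X+\bar X=1$.

This gives at most $6m$ equations in $L\le10m$ binary unknowns. They are solvable exactly when the formula is satisfiable. Both sides of each equation always lie in $\{0,\dots,5\}$, and the equations imply $\sum_jX_j=L/2$.

Split the equations into $K$ groups of at most $B=\lceil6m/K\rceil$. Within a group, multiply them by $1,8,\dots,8^{B-1}$ and sum them, adding also $8^B$ times the equation $\sum_jX_j=L/2$. By uniqueness of base-eight digits, the resulting $K$ equations are equivalent to the original system. Their coefficients lie in $[8^B,2\cdot8^B]$.

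Substitute $X_j=(1+\sigma_j)/2$ and divide by $8^B$. The coefficients now lie in $[\frac12,1]$, and every nonzero residual has size at least $\rho=8^{-B}$. ∎

### 5.3. Forcing the delay to encode bits

Put $t_0=b+1$ and $\ell=D/L$. Define the *slots*
$$I_i=[t_0+(i-1)\ell,\ t_0+i\ell],\qquad1\le i\le(2K+1)L,$$
with midpoints $s_i$. Note that $I_{i+L}=I_i+D$.

Assign a height $\lambda_i$ to each slot. The first $L$ heights equal $1$, and
$$\lambda_{(2k-1)L+j}=\lambda_{2kL+j}=\omega_{kj}\qquad(1\le k\le K,\ 1\le j\le L).$$

Fix a $C^2$ piecewise polynomial function $\psi_0$ with rational data. It vanishes outside $[0,1]$, equals $1$ on $[\frac14,\frac34]$, and is monotone on each side of $\frac12$. Let
$$\psi(s)=\lambda_i\,\psi_0\big(\tfrac12+(s-s_i)/\ell\big)\quad\text{on }I_i,$$
and let $\psi=0$ outside the slots. The middle half of a slot is its *plateau*.

Let $\sigma$ be a vector of signs, one for each slot, and let $\kappa>0$ be small. Define
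$$A_\sigma(s)=s+D+\kappa\sigma_i\psi(s)\quad\text{on }I_i,\qquad A_\sigma(s)=s+D\quad\text{elsewhere},$$
and set
$$\Delta_\sigma(t)=t-A_\sigma^{-1}(t).$$
Under this delay, a value emitted at time $s$ arrives at time $A_\sigma(s)$. The map $A_\sigma$ sends $I_i$ onto $I_i+D$. On the plateau of $I_i$ it is the translation by $D+\kappa\lambda_i\sigma_i$.

At $t=A_\sigma(s)$ we have $\dot\Delta_\sigma=1-1/A_\sigma'(s)$ and $\ddot\Delta_\sigma=A_\sigma''(s)/A_\sigma'(s)^3$. Also $|A_\sigma'-1|\le C\kappa/\ell$ and $|A_\sigma''|\le C\kappa/\ell^2$. We can therefore choose a rational $\kappa$ with moderate inverse such that, for every $\sigma$,
$$
\Delta_\sigma\in\mathcal D,\qquad|A'_\sigma-1|\le\tfrac12,\qquad\kappa\le\min(1,\ell/8),\qquad KL^2\kappa^2\le\rho^2/16.\tag{5.4}
$$

Define
$$\Phi(t,s)=(t-s-D)^2-\kappa^2\psi(s)^2,\qquad \operatorname{dist}(\Delta)=\min_\sigma\max_{[t_0,T]}|\Delta-\Delta_\sigma|.$$
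For $\Delta=\Delta_\sigma$, the function $\Phi(t,\varphi(t))$ vanishes identically. The next lemma is a quantitative converse.

**Lemma 5.2.** For every $\Delta\in\mathcal D$,
$$\int_{t_0}^T\Phi(t,\varphi(t))^2\,dt\ge\operatorname{dist}(\Delta)^6/C.$$

*Proof.* Let $\mu$ be the maximum of $|\Phi(t,\varphi(t))|$ on $[t_0,T]$. By (5.4), this function of $t$ is bounded by $C$ and is $C$-Lipschitz. As $T-t_0\ge1$, the integral is at least $\mu^3/C$.

Use the subscripts $+$ and $-$ for the two constant sign vectors. For each $t\in[t_0,T]$,
$$\big|\,|\Delta(t)-D|-\kappa\psi(\varphi(t))\,\big|\le\sqrt\mu.$$
So $|t-A_\pm(\varphi(t))|\le\sqrt\mu$ for at least one sign. Since $A_\pm^{-1}$ is $2$-Lipschitz, this sign satisfies
$$|\Delta(t)-\Delta_\pm(t)|\le2\sqrt\mu.\tag{5.5}$$

On $I_i+D$, both $\Delta_+-D$ and $D-\Delta_-$ are nondecreasing up to the midpoint and nonincreasing after it. Hence the subset where $\Delta_+-\Delta_->4\sqrt\mu$ is an interval. On this interval the sign in (5.5) is unique, and by continuity it is constant. Call it $\sigma_i$, choosing arbitrarily if the interval is empty.

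At all remaining times $|\Delta_+-\Delta_-|\le4\sqrt\mu$, so both signs give an error of at most $6\sqrt\mu$. Thus $\operatorname{dist}(\Delta)\le6\sqrt\mu$. ∎

### 5.4. Computing with pulses

Call a function $Q(\sigma)$ *realizable* if there are moderate signals $p_0$ and $q$, supported in the slots, such that $y_0(T)=Q(\sigma)$ under every $\Delta_\sigma$. Here $p_1=\dots=p_4=0$ and $u_6=0$.

By linearity, a combination of moderately many realizable functions, with moderate computable coefficients, is realizable. Put
$$\tilde\lambda_i=\frac{\int_0^1\sinh(\kappa\lambda_i\psi_0)}{\kappa\int_0^1\psi_0}.$$
Since $0\le\sinh r-r\le r^3$ on $[0,1]$, we have $|\tilde\lambda_i-\lambda_i|\le\kappa^2$.

**Lemma 5.3.** Up to computable additive constants, the functions $\sigma_i$ (for all $i$) and $\sigma_i\sigma_{i+L}$ (for $i\le2KL$) are realizable. For each $i\le2KL$, there is also a realizable function of the form
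$$
F_i(\sigma)=\sigma_i\sum_{l>i+L}\tilde\lambda_l\sigma_l+(\text{an affine function of }\sigma)+(\text{a function of }\sigma_i,\sigma_{i+L}).\tag{5.6}
$$

*Proof.* Let $\zeta_i(s)=\psi_0(\frac12+4(s-s_i)/\ell)$. This pulse is supported within $\ell/8$ of $s_i$, so the delay translates it exactly:
$$\zeta_i(\varphi(t))=\zeta_i(t-D-\kappa\lambda_i\sigma_i).$$
By (5.4), the translated pulse is supported in the plateau of $I_{i+L}$, when that slot exists. Write
$$\gamma_i=\int e^{s+D-T}\zeta_i(s)\,ds,\qquad v_i=e^{\kappa\lambda_i\sigma_i}=\cosh(\kappa\lambda_i)+\sigma_i\sinh(\kappa\lambda_i).$$
The numbers $\gamma_i$ and $\sinh(\kappa\lambda_i)$ are positive, with moderate inverses.

*One passage through the delay.* Take $p_0=\zeta_i$ and $q=0$. By (5.2), $y_0(T)=\gamma_iv_i$. Rescaling gives $\sigma_i$ plus a constant.

*Two passages.* Take $p_0=0$ and $q=\zeta_i'+\zeta_i$. Then $z$ is exactly the translated pulse. It is translated a second time in (5.2), so
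$$y_0(T)=e^D\gamma_iv_iv_{i+L}.$$
Removing the linear terms by the first construction and rescaling gives $\sigma_i\sigma_{i+L}$ plus a constant.

*A stored value.* Take $p_0=0$ and $q=\zeta_i$. Then $z$ depends on $\sigma_i$ alone. It vanishes before $I_{i+L}$ and equals $\gamma_iv_ie^{T-s}$ at all times $s$ after $I_{i+L}$.

In (5.2), the times $t\in I_{i+L}+D$ contribute a function of $\sigma_i$ and $\sigma_{i+L}$. For $l>i+L$, the times $t\in I_l+D$ contribute $\gamma_iv_i$ multiplied by
$$
\int_{I_l+D}e^{\Delta_\sigma(t)}dt=e^D\int_{I_l}e^{\kappa\sigma_l\psi}(1+\kappa\sigma_l\psi')\,ds
=e^D\int_{I_l}\cosh(\kappa\psi)\,ds+\sigma_l\,e^D\int_{I_l}\sinh(\kappa\psi)\,ds.
$$
The term containing $\psi'$ integrates to zero, because $\psi$ vanishes at both ends of the slot. The times after the last interval $I_l+D$ contribute a constant multiple of $v_i$.

Dividing the total by $e^D\gamma_i\sinh(\kappa\lambda_i)\,\kappa\ell\int_0^1\psi_0$ gives (5.6). ∎

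**Proposition 5.4.** In moderate time one can compute a rational piecewise constant input $u$, with values in $U$ and vanishing after $T+1$, and rationals $\vartheta$ and $\varepsilon>0$ with $1/\varepsilon$ moderate, such that the following holds for $\Sigma_0$. If the formula is satisfiable, both $P(u)$ and $\sup_{\Delta\in\mathcal D}y_0(T)$ exceed $\vartheta+\varepsilon$. Otherwise both are less than $\vartheta-\varepsilon$.

*Proof.* Call $\sigma$ *periodic* if $\sigma_{i+L}=\sigma_i$ for all $i\le2KL$. We identify periodic vectors with elements of $\{\pm1\}^L$.

*Step 1: the quadratic form.* Let $\tilde\omega_{kj}=\tilde\lambda_{2kL+j}$, and let $i=(2k-2)L+j$. For periodic $\sigma$, the last term of (5.6) depends on one sign and is therefore affine. Modulo affine functions,
$$F_i(\sigma)-F_{i+L}(\sigma)=\sigma_j\sum_{i+L<l\le i+2L}\tilde\lambda_l\sigma_l=\sigma_j\langle\tilde\omega_k,\sigma\rangle.$$
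In words, a value stored for exactly one delay interval meets each of the $L$ bits once.

Multiply by $-\omega_{kj}$ and sum over $k$ and $j$. This gives a realizable function whose restriction to periodic vectors is
$$-\sum_k\langle\omega_k,\sigma\rangle\langle\tilde\omega_k,\sigma\rangle+(\text{an affine function of }\sigma).$$
The affine part is determined by $L+1$ values. Quadrature in (5.2) computes these to any accuracy with moderate inverse, in moderate time.

Using the realizable functions $\sigma_1,\dots,\sigma_L$, replace the linear part by $2\sum_kc_k\langle\omega_k,\sigma\rangle$, with error at most $\rho^2/16$. By (5.4), replacing $\tilde\omega_k$ by $\omega_k$ costs at most another $\rho^2/16$. We obtain a realizable $Q_0$ and a computable constant $\vartheta_0$ such that
$$|Q_0(\sigma)-\vartheta_0+E(\sigma)|\le\rho^2/8\qquad\text{for periodic }\sigma.$$

*Step 2: periodicity.* Let $\Lambda$ be a moderate upper bound on the oscillation of $Q_0$ over all sign vectors. Up to a computable constant, Lemma 5.3 realizes
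$$Q=Q_0+\Lambda\sum_{i\le2KL}\sigma_i\sigma_{i+L}.$$
A nonperiodic vector loses at least $2\Lambda$ in the added term, so the maximum is attained at a periodic vector. For a computable constant $\vartheta_1$, the realized function therefore satisfies
$$\big|\max_\sigma Q(\sigma)-\vartheta_1+\min E\big|\le\rho^2/8.\tag{5.7}$$

*Step 3: all other delays.* Let $Q[\Delta]$ be the value of (5.2) for the signals realizing $Q$, under an arbitrary $\Delta\in\mathcal D$. The signals $p_0,q,z$ vanish before $t_0$, so $Q[\Delta]$ depends only on $\Delta|_{[t_0,T]}$.

These signals have moderate Lipschitz constants. Moreover, a uniform change $\eta$ in $\Delta$ changes $z$ by at most $\operatorname{Lip}(q)\eta$. Hence, for some moderate $\Lambda_1$,
$$Q[\Delta]\le\max_\sigma Q(\sigma)+\Lambda_1\operatorname{dist}(\Delta).$$

Let $\chi(s)=\psi_0(\min(s,\frac12))$. The function $\chi(s)\Phi(t,s)^2$ is a polynomial of degree at most four in $t$. We may thus write
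$$\chi(s)\Phi(t,s)^2=\sum_{j=0}^4\frac{(T-t)^j}{j!}\,\bar p_j(s)$$
with moderate signals $\bar p_j$. Subtract $\Lambda_2\bar p_j$ from $p_j$. By (5.2),
$$y_0(T)=Q[\Delta]-\Lambda_2\int_0^Te^{t-T}\chi(\varphi(t))\,\Phi(t,\varphi(t))^2\,dt.$$
The integral vanishes for each $\Delta_\sigma$. For $t\ge t_0$ we have $\varphi(t)\ge1$, so $\chi(\varphi(t))=1$. Lemma 5.2 now gives
$$y_0(T)\le\max_\sigma Q(\sigma)+\Lambda_1\operatorname{dist}(\Delta)-\frac{\Lambda_2e^{-T}}{C}\operatorname{dist}(\Delta)^6.$$

Choose a moderate $\Lambda_2\ge Ce^T\Lambda_1(8\Lambda_1/\rho^2)^5$. The last two terms sum to at most $\rho^2/8$ when $\operatorname{dist}(\Delta)\le\rho^2/(8\Lambda_1)$, and to at most zero otherwise. By (5.7) and Lemma 5.1,
$$
\sup_\Delta y_0(T)\ \begin{cases}\ge\vartheta_1-\rho^2/8&\text{if the formula is satisfiable},\\ \le\vartheta_1-3\rho^2/4&\text{otherwise}.\end{cases}
$$

*Step 4: the input.* Set $u_0,\dots,u_5$ to zero after $T$. Divide them by a moderate number so that their norm is at most $1/100$. The gap above still has moderate inverse. By (5.1), $|y_0|\le0.07$ and $|\dot y_0|\le0.14$.

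Now take $u_6=\dot r+r$, where $r(t)=\frac12\max(0,1-|t-T|)$. This adds $r$ to $y_0$. For every delay, the resulting $y_0$ attains its maximum over $t\ge0$ at $T$. Thus $P(u)=\sup_\Delta y_0(T)$, and the gap is unchanged.

Between the breakpoints $T-1$, $T$ and $T+1$, the input has a moderate Lipschitz constant. Replace it by a $U$-valued rational step function with moderately many pieces, with uniform error less than one hundredth of the gap. By (5.1), both quantities in the statement change by less than $0.07$ times the gap. Take $\vartheta$ near the middle of the gap and $\varepsilon$ near a quarter of its width. ∎

### 5.5. Main result

**Theorem 5.5.** Fix any $0\le a<b$, $0<d\le1$, $0<M\le\infty$ and $\tau>0$ as in Section 2. Consider $\Sigma_0$ with input graphs that generate a single input and satisfy $|G|\le1/\varepsilon$. Under ETH there is $\gamma>0$ such that:

1. no algorithm computes $P^+(G)=P^-(G)$ within $\varepsilon$ in time $O(\exp(\gamma\log^2(1/\varepsilon)))$;
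2. for every sufficiently large fixed $N$, no algorithm computes $\sup_\Delta y_0(N\tau)$ within $\varepsilon$ in time $O(\varepsilon^{-\gamma N})$.

If $a=0$, then, without assuming ETH, both problems are NP-hard when $1/\varepsilon$ is written in unary. For the second problem this holds whenever $N\tau\ge2b+2$.

*Proof.* The input of Proposition 5.4 is generated by a path followed by a loop carrying the zero segment. This graph has moderate size. Decreasing $\varepsilon$ gives $|G|\le1/\varepsilon\le W^C$. Solving either problem on this instance decides satisfiability.

For statement 1, take $D=(a+b)/2$, $K=\lceil\sqrt m\rceil$, and the least $T$ allowed by (5.3). Then $W\le2^{C\sqrt m}$. The assumed algorithm would decide satisfiability in time $O(2^{C\sqrt m}+2^{C\gamma m})$. This contradicts ETH for small $\gamma$.

For statement 2, keep $D$, put $T=N\tau$, and take the largest $K$ allowed by (5.3). For large $N$ we have $K\ge N\tau/(4D)$. With $N$ fixed, $W=O(m\,2^{m/K})$. The reduction and the assumed algorithm together take time
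$$m^{O(1)}\big(2^{Cm/K}+2^{C\gamma Nm/K}\big).$$
Here $C$ does not depend on $N$, and $N/K\le4D/\tau$. For small $\gamma$ and large $N$, this contradicts ETH.

If $a=0$, take $K=m$, $D=b/(2m+2)$, and any fixed multiple $T\ge2b+2$ of $\tau$. Then (5.3) holds and $W=O(m)$, so the reduction takes polynomial time. ∎

Statement 1 matches Theorem 4.1. Statement 2 matches Theorem 4.2: when the graph leaves the controller no choice and $J=y_0(N\tau)$, the value $V(\nu)$ equals $\sup_\Delta y_0(N\tau)$ for every $\nu$.

## 6. An Illustrative Example

To see a shift path, take $d=1$, $M=\infty$, $a=3h$, $b=4h$ and $S=9$, so that $K=3$. Let $r_k=3h$ for all $k$, except that $r_5=4h$. Then
$$\big(\pi(0),\dots,\pi(9)\big)=(-3,-2,-1,0,1,1,3,4,5,6).$$
The cuts are at $0,3,6,9$. Showing only indices, the proof of Theorem 3.4 produces
$$
\begin{aligned}
(0,3,6)&\to(0,3,7)\to(0,4,7)\to(1,4,7)\to(1,4,8)\\
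&\to(1,5,8)\to(1,5,9)\to(1,6,9)\to(2,6,9)\to(3,6,9).
\end{aligned}
$$
The cells of indices $3$ and $6$ are guessed at the start. They are confirmed when the first and second entries reach them. While the delay grows, the first entry waits at index $1$ and is read twice.

If the grid is refined with $a,b,T$ fixed, the path becomes longer, but each state still has three entries. A spline description of the history would need more and more coefficients.

## 7. Conclusion

For exponentially incrementally stable systems with one unknown delay, bounded away from zero and of rate at most one, unbounded-time safety verification and open-loop design can be done in quasi-polynomial time. Under ETH, their worst-case cost on input graphs of size at most $1/\varepsilon$ is $\exp(\Theta(\log^2(1/\varepsilon)))$. For the same delays, output-feedback design on a fixed horizon takes polynomial time without stability, and under ETH the degree must grow linearly with the horizon. A linear plant already attains both lower bounds.

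These results are asymptotic in the precision. The constants grow with the dimension and with $\tau/a$, and we make no claim about practical running times. The hard instances use inputs that switch many times within a period. Whether the same lower bounds hold for inputs that are constant on each period remains open.

## References

[BR73] D. P. Bertsekas and I. B. Rhodes. Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems. *IEEE Trans. Automat. Control* 18, 1973.

[FCZFX19] S. Feng, M. Chen, N. Zhan, M. Fränzle and B. Xue. Taming delays in dynamical systems: unbounded verification of delay differential equations. *CAV*, 2019.

[FPRS18] F. V. Fomin, F. Panolan, M. S. Ramanujan and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. *ESA*, 2018.

[FS03] E. Fridman and U. Shaked. On reachable sets for linear systems with delay and bounded peak inputs. *Automatica* 39, 2003.

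[Gir14] A. Girard. Approximately bisimilar abstractions of incrementally stable finite or infinite dimensional systems. *IEEE CDC*, 2014.

[GP07] A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Automat. Control* 52, 2007.

[Gui76] T. Guinn. Reduction of delayed optimal control problems to nondelayed problems. *J. Optim. Theory Appl.* 18, 1976.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

[JDD14] R. M. Jungers, A. D'Innocenzo and M. D. Di Benedetto. Modeling, analysis and design of linear systems with switching delays. arXiv:1401.1673.

[LGG13] E. Le Corronc, A. Girard and G. Goessler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. *IEEE CDC*, 2013.

[MKMS23] J. Miller, M. Korda, V. Magron and M. Sznaier. Peak estimation of time delay systems using occupation measures. arXiv:2303.12863.

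[PPD10] G. Pola, P. Pepe and M. D. Di Benedetto. Symbolic models for nonlinear time-varying time-delay systems via alternating approximate bisimulation. arXiv:1011.5835.

[PPDT10] G. Pola, P. Pepe, M. D. Di Benedetto and P. Tabuada. Symbolic models for nonlinear time-delay systems using approximate bisimulations. *Systems Control Lett.* 59, 2010.

[SC78] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Trans. Acoust. Speech Signal Process.* 26, 1978.

[TTSP26] A. Talitckii, E. S. Tognetti, P. Seiler and M. M. Peet. A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization. arXiv:2610.37354.

[XWFZ19] B. Xue, Q. Wang, S. Feng and N. Zhan. Over- and under-approximating reach sets for perturbed delay differential equations. arXiv:1812.11718.

## Appendix: Notation

The symbol $\|\cdot\|$ denotes the maximum norm, also on tuples of vectors, and Hausdorff distances refer to it. The supremum norm of a signal is $\|\cdot\|_\infty$, its Lipschitz constant is $\operatorname{Lip}(\cdot)$, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. The history at time $t$ is $x_t(\theta)=x(t+\theta)$ for $-b\le\theta\le0$. Powers of $\pi_+$ denote iterates. Precisions supplied to an algorithm are reciprocals of integers at least $2$, and running times count bit operations.
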